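# Overshoot of active information: which searches approach their equilibrium from below?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolis-Hastings search that starts from a null distribution converges to an exponentially tilted one, and its active information converges to an equilibrium value. We ask when this value is a ceiling, for proposals that are reversible under the null distribution. With the Metropolis rule, the equilibrium is approached from below on every search problem if and only if the proposal is complete multipartite. Such a proposal samples blindly, except that it may avoid the class of the current state. With the Moran type rule, the equilibrium is never exceeded if and only if the proposal is blind. The largest possible overshoot of a lazy search is computed exactly. As a by-product, the monotonicity in time conjectured by Díaz-Pachón and Hössjer is proved for a family of proposals, and shown to fail on some search problem for almost every proposal.

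**Keywords:** active information; complete multipartite graphs; exponential tilting; M-matrices; Metropolis-Hastings; Moran model; overshoot

## 1. Introduction

For Metropolis and his coworkers [1], the first steps of a Markov chain were something to discard before measuring its equilibrium. Once the same chain was used for optimization [2], those steps became important, since a search is rarely run until equilibrium. The No Free Lunch Theorems [3] later made blind search the benchmark for such algorithms, and Dembski and Marks [4] measured the advantage over this benchmark by the active information (actinfo)
$$I^+=\log\frac{P(A)}{P_0(A)}.$$
Here $A$ is the target, $P$ is the distribution of the outcome of the search, and $P_0$ is the null distribution.

Díaz-Pachón and Hössjer [5] studied a search that starts from $P_0$ and then follows a Metropolis-Hastings chain. Its equilibrium is $P_0$ tilted by $\theta f$, where $f$ is a specificity function. This gives an actinfo $I^+(\theta,t)$ after $t$ steps, with limit $I^+(\theta)$. Since $\theta$ represents the knowledge supplied to the algorithm, it is tempting to regard $I^+(\theta)$ as the most that this knowledge can deliver. We say that the search *overshoots* at time $t$ if $I^+(\theta,t)>I^+(\theta)$. Which algorithms can overshoot, and by how much?

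### 1.1. Approach to equilibrium

The discussion in [5] conjectures that $I^+(\theta,t)$ is typically non-decreasing in $t$, and asks for conditions on the proposal. The standard tool for such conclusions is stochastic monotonicity [6,7]. It applies to the independence sampler [8], whose spectrum and transition probabilities are also known explicitly [9–11]. It does not in general apply to the other proposals found below.

Related work concerns chains without tilting. Regev and Shinkar [12] disproved the monotonicity in time of certain ratios of transition probabilities. Kim and Kirkland [13] studied graphs, including complete multipartite ones, that have a slowest eigenvector with very few negative entries. We know of no earlier characterization that covers all specificity functions and all amounts of tilting.

### 1.2. The present article

The main result, Proposition 1, identifies the proposals whose actinfo always approaches its limit from below. The harder direction writes the chain as an independence sampler minus independence samplers on the classes. In suitable coordinates, the resolvent is then governed by an M-matrix.

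Section 2 defines the model and Section 3 states the results. Section 4 gives examples, Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2. Search problems and proposals

Let $\Omega$ be finite with at least two states, and let $P_0>0$. A *search problem* consists of a function $f:\Omega\to\mathbb R$, a tilting parameter $\theta>0$, and a target
$$A=\{x;\ f(x)\ge f_0\},\qquad \emptyset\ne A\ne\Omega .$$

Throughout, the proposal kernel $q$ is irreducible and reversible with respect to $P_0$, so that proposals alone create no actinfo. Thus
$$c(x,y)=q(x,y)/P_0(y),\qquad x\ne y,$$
is symmetric. The proposal is *lazy* if $q(x,x)\ge1/2$ for all $x$.

For such $q$, the two acceptance probabilities of [5] are the *Metropolis rule*
$$\alpha_\theta(x,y)=\min\{1,e^{\theta[f(y)-f(x)]}\}\tag{1}$$
and the *Moran type rule*
$$\alpha_\theta(x,y)=Ce^{\theta[f(y)-f(x)]/2}.\tag{2}$$
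The constant $C$ is the largest one for which (2) is at most 1 on all proposed moves.

The chain $X_t$ starts from $P_0$ and has transition probabilities $\Pi(x,y)=q(x,y)\alpha_\theta(x,y)$ for $x\ne y$. Its distribution $P_{\theta t}$ converges to $P_\theta\propto e^{\theta f}P_0$, and
$$I^+(\theta,t)=\log\frac{P_{\theta t}(A)}{P_0(A)},\qquad I^+(\theta)=\log\frac{P_\theta(A)}{P_0(A)}.$$

### 2.1. Multipartite proposals

Call $q$ *multipartite* if $\Omega$ has a partition into classes $B_1,\dots,B_r$ such that
$$c(x,y)=\begin{cases}\kappa,&x,y\text{ in different classes},\\ \kappa_i,&x,y\in B_i,\end{cases}\qquad 0\le\kappa_i\le\kappa,\tag{3}$$
and $\kappa\le1$.

Such a proposal draws a candidate from $P_0$ and may discard it, more readily so if it lies in the current class. A class is *restricted* if $|B_i|\ge2$ and $\kappa_i<\kappa$. The proposal is *blind* if $c$ is a constant $\kappa\le1$.

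## 3. Overshoot for exponentially tilted systems

### 3.1. Metropolis systems close to equilibrium

**Proposition 1.** *For the Metropolis rule, the following are equivalent.*

*(a) For every search problem, $I^+(\theta,t)\le I^+(\theta)$ for all sufficiently large $t$.*

*(b) For every search problem, $I^+(\theta,t)$ is strictly increasing for all sufficiently large $t$.*

*(c) The proposal is multipartite.*

*If $q$ is lazy and not multipartite, there is a search problem for which $I^+(\theta,t)$ is strictly decreasing for all sufficiently large $t$.*

Thus every lazy algorithm outside the multipartite family has a problem on which, from some time onwards, each further iteration makes the target less likely. By (3), two of the three values of $c$ on any triple of states must coincide. When $|\Omega|\ge3$, almost every proposal therefore overshoots on some problem.

**Remark 1.** The proof also shows that, for a multipartite proposal, a search halted at an independent geometric time has actinfo below $I^+(\theta)$, whatever the mean of that time.

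### 3.2. Monotonicity at all times

With at most one restricted class, the increase starts at time zero.

**Proposition 2.** *Suppose the Metropolis rule is used with a multipartite proposal that has at most one restricted class. Then $I^+(\theta,t)$ is non-decreasing in $t\ge0$ for every search problem.*

The blind case of Proposition 2 also follows from the stochastic monotonicity noted in [8]. For the Moran type rule, only this case remains.

**Proposition 3.** *For the Moran type rule, the following are equivalent.*

*(a) For every search problem, $I^+(\theta,t)\le I^+(\theta)$ for all $t\ge0$.*

*(b) For every search problem, $I^+(\theta,t)$ is non-decreasing in $t\ge0$.*

*(c) The proposal is blind.*

### 3.3. Size of the overshoot

Define
$$V=\min_\chi\sum_{x\in\Omega}P_0(x)e^{\theta f(x)}\chi(x)^2,\tag{4}$$
where the minimum is over all $\chi:\Omega\to\mathbb R$ with
$$\chi(y)-\chi(x)\ge\sqrt{e^{-\theta f(y)}-e^{-\theta f(x)}},\qquad x\in A,\ y\notin A.\tag{5}$$
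Averaging $\chi$ over the level sets of $f$ preserves (5) and does not increase the sum in (4). Hence $V$ depends only on $\theta$, $f_0$ and the null distribution of $f(X_0)$.

**Proposition 4.** *For either rule, every lazy proposal and every $t$,*
$$I^+(\theta,t)\le\log\left(1+\frac{V}{P_0(A)}\right).\tag{6}$$
*The right-hand side is the supremum of the left-hand side over all $t$ and all finite Metropolis systems with lazy proposals and the given $\theta$, $f_0$ and distribution of $f(X_0)$. It equals $I^+(\theta)$ if $f$ takes two values, and it is strictly larger otherwise.*

The extremal systems pool the states in pairs. Pairwise pooling also solves the related problem of Rayo and Segal [14], who maximize the expected product of two conditional expectations.

## 4. Examples

**Example 1 (Random walks on graphs).** Let $P_0$ be uniform on a connected $k$-regular graph with $n$ vertices. Let $q$ stay put with probability $1/2$, and otherwise propose a uniformly chosen neighbor. Then $c=n/(2k)$ on edges and $c=0$ elsewhere.

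A regular complete multipartite graph has $k\ge n/2$. The conditions of Proposition 1 therefore hold exactly when the graph is complete multipartite. They fail for all cycles of length at least 5 and all hypercubes of dimension at least 3.

**Example 2 (Molecular machines [5]).** Let $P_0$ be uniform on $\{0,1\}^5$, and let $q$ flip a uniformly chosen coordinate. Put $x^*=(1,\dots,1)$, $A=\{x^*\}$, $f(x^*)=1$, and $f(x)=-0.2\sum_jx_j$ otherwise. This is one of the systems studied numerically in [5].

For either rule and fixed $t$, formula (8) below gives, as $\theta\to0$,
$$I^+(\theta,t)=\theta[1-(q^tf)(x^*)]+o(\theta),\qquad I^+(\theta)=\theta[1-E_{P_0}f]+o(\theta).$$
Hence $I^+(\theta,1)\sim1.8\,\theta$, whereas $I^+(\theta)\sim1.4375\,\theta$. With weak tuning, this system overshoots at its first step.

The effect persists without periodicity. For the lazy proposal $\tilde q=(I+q)/2$, Fourier expansion gives
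$$(\tilde q^{\,t}f)(x^*)-E_{P_0}f=-\tfrac3{16}\left(\tfrac45\right)^t+O\!\left(\left(\tfrac35\right)^t\right).$$
So at each large $t$ there is overshoot for all sufficiently small $\theta$.

**Example 3 (An unbounded overshoot).** Let $\Omega=\{1,2,3\}$, $A=\{1\}$, and
$$P_0=(\varepsilon,\tfrac12-\varepsilon,\tfrac12),\qquad e^{\theta f}=(2\varepsilon^{-2},\varepsilon^{-2},1).$$
Then $I^+(\theta)\to\log4$ as $\varepsilon\to0$.

Use the Metropolis rule with a lazy proposal that links states 1 and 3, and only very rarely involves state 2. At intermediate times $P_{\theta t}(A)$ is arbitrarily close to $(\frac12+\varepsilon)/(1+\frac\varepsilon4)>\frac12$. The actinfo thus comes within $\log2$ of its largest possible value $-\log P_0(A)$, and then falls back to a bounded value.

## 5. Discussion

The equilibrium actinfo is in general not an upper bound on what a given amount of tuning can achieve. This matters when tuning is inferred from data. If an observed target frequency is converted into $\theta$ through the equilibrium formula, a search of finite length can appear more strongly tuned than it is.

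A first open problem concerns Metropolis systems with two or more restricted classes. For these, we have excluded overshoot at large times and at geometric times, but not at every fixed time. We conjecture that Proposition 2 holds for all multipartite proposals. By Proposition 1, it holds for no others.

A second problem is to find how common overshoot is when $q$ is fixed and $f$ is random. Our negative results construct one search problem for each proposal, so they leave open the conjecture of [5] if "typically" refers to $f$.

A third problem is to treat proposals that are not reversible under $P_0$.

## 6. Proofs

**Preliminaries.** Write
$$m=P_0,\qquad h=e^{-\theta f},\qquad \mu=m/h,\qquad \langle u,v\rangle=\sum_x\mu_xu_xv_x .$$
Let $D_\sigma=\{x;\ h_x>\sigma\}$. Then $D=A^c$ equals $D_\tau$, where $\tau$ is chosen strictly between $\max_Ah$ and $\min_Dh$. The operator $L=I-\Pi$ is self-adjoint for $\langle\cdot,\cdot\rangle$. For the Metropolis rule,
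$$(Lu)_x=\sum_y c(x,y)\min(h_x,h_y)\,\mu_y(u_x-u_y).\tag{7}$$
For both rules, reversibility gives
$$P_{\theta t}(x)=\mu_x(\Pi^th)_x.\tag{8}$$
Consequently,
$$\Delta(t):=P_\theta(A)-P_{\theta t}(A)=\sum_\lambda\beta_\lambda(1-\lambda)^t,\qquad\beta_\lambda=\langle1_D,E_\lambda h\rangle,\tag{9}$$
where $\lambda$ runs over the positive eigenvalues of $L$, and $E_\lambda$ are the spectral projections. Note that $\Delta(0)>0$. The *leading coefficient* of such a sum is the nonzero $\beta_\lambda$ with the smallest $\lambda$. Two observations will be used repeatedly.

*Signs.* If a sum of the form (9) is positive at $t=0$ and nonnegative for large $t$, then its leading coefficient is positive. Indeed, if infinitely many values are positive, then
$$\sum_t\Delta(t)s^t/t!=\sum_\lambda\beta_\lambda e^{(1-\lambda)s}$$
is positive for large $s$. Otherwise the only nonzero coefficient is $\beta_1=\Delta(0)$.

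*Lumping.* Suppose $\Omega$ is partitioned into at least two cells, and that $c(x,y)$ depends only on the cells of $x$ and $y$ when these differ. The cells then carry a lumped proposal, with summed null probabilities and the same $c$. A search problem on the cells has the same $\Delta(t)$ as its lift to $\Omega$.

Let $\lambda_0$ be the smallest positive eigenvalue of $I-q$, and let $E$ be its spectral projection in $\ell^2(m)$.

**Lemma 1.** *Suppose $(E1_x)(z)\le0$ whenever $x\ne z$. Then there is a partition $\mathcal B$, with fewer cells than states, such that $c$ is constant between any two cells and equals a constant $c_B$ within each cell $B$. For each cell with $|B|\ge2$,*
$$\lambda_0=c_B\,m(B)+\sum_{z\notin B}c(B,z)m_z.\tag{10}$$
*After lumping, all positive eigenvalues of $I-q$ exceed $\lambda_0$.*

*Proof.* The projection $I-E$ has nonnegative entries and fixes constants, so it is a reversible stochastic matrix. Being idempotent, it averages over its communicating classes. Let these form $\mathcal B$. The range of $E$ then consists of the functions with mean zero on every cell. This proves the last claim, and shows that some cell has at least two states.

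For distinct $x,x'\in B$, the function $1_x/m_x-1_{x'}/m_{x'}$ is an eigenvector with eigenvalue $\lambda_0$. Its eigenvalue equation at $z\ne x,x'$ says that $c(z,x)=c(z,x')$. Its equation at $x$ is (10). ∎

For $S\subset\Omega$, define the independence operator $L_S$ and the function $\Lambda_S$ by
$$(L_Su)_x=1_S(x)\sum_{y\in S}\min(h_x,h_y)\mu_y(u_x-u_y),\qquad\Lambda_S(\sigma)=\sum_{y\in S}\mu_y\min(\sigma,h_y).$$
Let $\mathcal H_S$ consist of the functions $w$ supported on $S$ with $\langle w,1\rangle=0$. The *tail* of $w$ is $W(\sigma)=\langle1_{D_\sigma},w\rangle$. It vanishes outside $[\min_Sh,\max_Sh)$.

The next lemma is a resolvent form of the known solution of the independence sampler [9,10].

**Lemma 2.** *Let $h_-=\min_Sh$, $\lambda<\Lambda_S(h_-)$ and $\ell=\Lambda_S-\lambda$. Then $L_S-\lambda$ is invertible on $\mathcal H_S$. If $w,\tilde w\in\mathcal H_S$ have tails $W,\tilde W$, and $u=(L_S-\lambda)^{-1}w$, then*
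$$\langle\tilde w,u\rangle=\sum_{x\in S}\frac{\mu_x\tilde w_xw_x}{\ell(h_x)}+\int_{h_-}^\infty\frac{\tilde WW}{\ell^2}.\tag{11}$$
*Between the values of $h$, the tail of $u$ is $(\ell g)'$, where $g(\sigma)=\int_{h_-}^\sigma W/\ell^2$.*

*Proof.* Define $u_x=w_x/\ell(h_x)+g(h_x)$ on $S$. Since $\ell'(\sigma)=\mu(S\cap D_\sigma)$, the function $(\ell g)'=\ell'g+W/\ell$ has derivative zero between the values of $h$. At each value $\sigma$ it drops by $\sum_{x\in S:\,h_x=\sigma}\mu_xu_x$, and it vanishes for large $\sigma$. It is therefore the tail of $u$. Including the drop at $h_-$ gives $\langle u,1\rangle=\langle w,1\rangle/\ell(h_-)=0$.

Integrating the tail gives $\sum_{y\in S}\min(h_x,h_y)\mu_yu_y=(\ell g)(h_x)$. Hence $(L_S-\lambda)u=\ell(h)[u-g(h)]=w$, which proves invertibility. Pairing $u$ with $\tilde w$ gives (11). ∎

**Proof of Proposition 1.** Convergence to equilibrium shows that (b) implies (a).

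***(c) implies (b).*** We first show that the leading coefficient in (9) is positive.

*Step 1: reduction.* Lump the states that share both their class and their value of $h$. Dividing $L$ by $\kappa$ only rescales its eigenvalues, so assume for now that $\kappa=1$. Put $\delta_i=1-\kappa_i$, and let $i$ range over the restricted classes. By (7),
$$L=L_\Omega-T,\qquad T=\sum_i\delta_iL_{B_i}.$$
The operator $T$ is invertible on $\mathcal H'=\bigoplus_i\mathcal H_{B_i}$, and it vanishes on the orthogonal complement.

Write $h_-=\min h$ and $\lambda_\Omega=\Lambda_\Omega(h_-)$. Since $\Lambda_\Omega(\max h)=1$ and $h$ is not constant, $\lambda_\Omega<1$. For $\lambda<\lambda_\Omega$, put $\ell=\Lambda_\Omega-\lambda$, and let $R=(L_\Omega-\lambda)^{-1}$ on $\mathcal H_\Omega$. Evaluating and integrating the tail in Lemma 2 gives
$$\langle1_D,Rw\rangle=\frac{W(\tau)}{\ell(\tau)}+\mu(D)\int_{h_-}^\tau\frac W{\ell^2},\qquad\langle h,Rw\rangle=(1-\lambda)\int_{h_-}^\infty\frac W{\ell^2}.\tag{12}$$

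Let $\tilde h$ and $\tilde1_D$ be the projections of $h$ and $1_D$ on $\mathcal H_\Omega$. We study the first pole of
$$G(\lambda)=\langle\tilde1_D,(L-\lambda)^{-1}\tilde h\rangle=\sum_{\lambda'}\frac{\beta_{\lambda'}}{\lambda'-\lambda}.$$
The tail of $\tilde1_D$ is $\mu(D\cap D_\sigma)-\mu(D)\mu(D_\sigma)/\mu(\Omega)$, which is positive on $[h_-,\max h)$. By (12), $G_0(\lambda)=\langle h,R\tilde1_D\rangle$ is therefore positive, and it tends to $+\infty$ as $\lambda\uparrow\lambda_\Omega$.

*Step 2: coordinates.* List $B_i$ as $x_{i1},\dots,x_{in_i}$ in increasing order of $h$. Call the intervals
$$J_{ip}=(h_{x_{ip}},h_{x_{i,p+1}}),\qquad1\le p<n_i,$$
its *gaps*. For $w\in\mathcal H'$, the tail $W_i$ of $w1_{B_i}$ has a constant value $W_{ip}$ on $J_{ip}$. These values are coordinates on $\mathcal H'$. Put $W_{i0}=W_{in_i}=0$ and $\Lambda_i=\Lambda_{B_i}$.

Let $\mathbf Q(\lambda)$ be the matrix, in these coordinates, of the form $\langle w,T^{-1}w\rangle-\langle w,Rw\rangle$. Apply (11) to $\Omega$, and with $\lambda=0$ to each $B_i$. The form then equals
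$$\sum_{i,p}\gamma_{ip}(W_{i,p-1}-W_{ip})^2+\int_{h_-}^\infty\left[\sum_i\frac{W_i^2}{\delta_i\Lambda_i^2}-\frac{(\sum_iW_i)^2}{\ell^2}\right],\tag{13}$$
where, with $x=x_{ip}$,
$$\gamma_{ip}=\frac1{\mu_x}\left(\frac1{\delta_i\Lambda_i(h_x)}-\frac1{\ell(h_x)}\right).$$
The function $e_i=\Lambda_\Omega-\delta_i\Lambda_i$ is non-decreasing, and $\gamma_{ip}$ has the sign of $e_i(h_x)-\lambda$.

Let $\mathbf a(\lambda)$ and $\mathbf b(\lambda)$ be the coordinate vectors of the two linear forms (12) on $\mathcal H'$. Every entry of $\mathbf b$ is positive. The vector $\mathbf a$ is nonnegative, with support independent of $\lambda$. For sufficiently negative $\lambda$, $\mathbf Q$ is positive definite, and the Woodbury identity gives $G=G_0+\mathbf a^T\mathbf Q^{-1}\mathbf b$.

Link two gaps if they overlap, or if they are consecutive gaps of one class. By (13), $\mathbf Q$ is block diagonal over the connected components $K$ of this graph. Thus
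$$G=G_0+\sum_{K:\ \mathbf a_K\ne0}\mathbf a_K^T\mathbf Q_K^{-1}\mathbf b_K.\tag{14}$$

*Step 3: signs of the entries.* We claim that if $\mathbf Q_K(\lambda)$ is positive semidefinite, then either $\mathbf Q_K(\lambda)=0$, or its entries between linked gaps are all negative.

Suppose first that $\lambda<e_i(h_{x_{i2}})$ for every class represented in $K$. Then $\gamma_{ip}>0$ for $p\ge2$. The entry between consecutive gaps is $-\gamma_{ip}$ for some $p\ge2$. The entry between overlapping gaps $J,J'$ is $-\int_{J\cap J'}\ell^{-2}$. Both are negative.

Suppose instead that $\lambda\ge e_i(h_{x_{i2}})$ for one of these classes. Then $0<\ell\le\delta_i\Lambda_i$ on the closure of $J_{i1}$. The diagonal entry of that gap is
$$\gamma_{i1}+\gamma_{i2}+\int_{J_{i1}}\left(\frac1{\delta_i\Lambda_i^2}-\frac1{\ell^2}\right).$$
All three terms are nonpositive, so by semidefiniteness they vanish. This forces $\delta_i=1$ and $e_i=\lambda$ on $J_{i1}$.

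Now $e_i=\Lambda_{\Omega\setminus B_i}$, so every state outside $B_i$ has $h\le h_{x_{i1}}$. Hence $K$ consists of the gaps of $B_i$ alone, and $\ell=\Lambda_i$ on their closures. By (13), $\mathbf Q_K(\lambda)=0$. The claim follows.

*Step 4: the first pole.* We use two standard facts about symmetric matrices with nonpositive off-diagonal entries [15, Chapter 6]. If such a matrix is positive definite, its inverse is entrywise nonnegative. If it is irreducible, singular and positive semidefinite, it has a strictly positive null vector.

Let $(-\infty,\lambda_K)$, with $\lambda_K\le\lambda_\Omega$, be the maximal interval on which $\mathbf Q_K$ is positive definite. By Step 3, $\mathbf Q_K^{-1}\mathbf a_K\ge0$ on this interval.

Suppose $\lambda_K<\lambda_\Omega$ and $\mathbf a_K\ne0$. Then $\mathbf Q_K(\lambda_K)$ is singular and positive semidefinite. In both cases of Step 3, it has a strictly positive null vector $\mathbf v$. Let $\lambda\uparrow\lambda_K$ in
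$$\mathbf a_K^T\mathbf v=(\mathbf Q_K^{-1}\mathbf a_K)^T\mathbf Q_K\mathbf v .$$
The left-hand side has a positive limit, whereas $\mathbf Q_K\mathbf v\to0$. The norm of the nonnegative vector $\mathbf Q_K^{-1}\mathbf a_K$ therefore tends to infinity. Since $\mathbf b_K(\lambda_K)>0$, the corresponding term of (14) tends to $+\infty$.

Let $\lambda^*$ be the minimum of $\lambda_\Omega$ and those $\lambda_K$ with $\mathbf a_K\ne0$. On $(-\infty,\lambda^*)$, all terms on the right of (14) are analytic and nonnegative, and at least one tends to $+\infty$ at $\lambda^*$. By analytic continuation, (14) holds on this whole interval. Thus $\lambda^*$ is the first pole of $G$, and the leading coefficient $\beta_{\lambda^*}$ is positive.

*Step 5: conclusion.* Return to general $\kappa\le1$. The leading eigenvalue is $\kappa\lambda^*<1$. All eigenvalues of $L$ lie in $[0,1]$, because
$$\langle u,Lu\rangle\le\langle u,L_\Omega u\rangle=\sum_x\mu_x\Lambda_\Omega(h_x)u_x^2-\int_0^\infty\langle1_{D_\sigma},u\rangle^2d\sigma\le\langle u,u\rangle .$$
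So $\Delta(t)-\Delta(t+1)=\sum_\lambda\lambda\beta_\lambda(1-\lambda)^t$ is positive for large $t$, which is (b).

Moreover, for $0<\rho<1$, the sum $\sum_t\rho^t\Delta(t)$ is a positive multiple of a value of $G$ at a negative argument. It is therefore positive, which proves Remark 1.

***(a) implies (c).*** By the observation on signs, (a) implies the following property, which is inherited under lumping.

(P) For every search problem, the leading coefficient in (9) is positive.

*Step 1: (P) implies the hypothesis of Lemma 1.* Suppose $(E1_x)(z)>0$ for some $z\ne x$. Then also $(E1_x)(x)>0$, since $E$ is an orthogonal projection and $E1_x\neq0$.

Take $f=1_x$. Then $L=H(I-q)$, where $H=\operatorname{diag}(h)$. This operator is similar to $H^{1/2}(I-q)H^{1/2}$, which is self-adjoint in $\ell^2(m)$ and analytic in $\theta$. Its derivative at $\theta=0$, compressed to the range of $E$, is $-\lambda_0E\operatorname{diag}(1_x)E$. The compression has rank one, and its negative eigenvalue has eigenvector $E1_x$.

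By first-order perturbation theory [16, Chapter II], the smallest positive eigenvalue of $L$ is simple for small $\theta>0$, with an eigenvector $\phi$ that tends to $E1_x$ as $\theta\to0$. Fix $\theta$ so small that $\phi_x,\phi_z>0$. Since $\langle1,\phi\rangle=0$,
$$\langle h,\phi\rangle=(e^{-\theta}-1)\mu_x\phi_x<0<\langle1_z,\phi\rangle .$$
Simplicity and both inequalities persist for $f=1_x-\varepsilon1_z$ with small $\varepsilon>0$. Now $A=\Omega\setminus\{z\}$ is a target, and its leading coefficient is negative. This contradicts (P).

*Step 2: (P) implies (3).* Any representation (3) can be reduced so that there are at least two classes, and every class with more than one state has $\kappa_i<\kappa$. In reduced form, $\kappa$ is an eigenvalue of $I-q$, with eigenvectors that are constant on classes. Mean-zero functions supported on $B_i$ have eigenvalue $\kappa_im(B_i)+\kappa[1-m(B_i)]$.

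We use induction on $|\Omega|$, the case of two states being trivial. Take $\mathcal B$ from Lemma 1. If it has one cell, $c$ is constant and we are done. Otherwise the lumped proposal has a reduced form (3), by induction. Let $B$ be a cell with $|B|\ge2$, and let $B'\supset B$ be its class.

If $B'=B$, then (10) and $\lambda_0<\kappa$ give $c_B<\kappa$. If this happens for every such cell, $q$ has the form (3). It remains to exclude $B'\ne B$.

In that case, let $\kappa'<\kappa$ be the constant of $B'$. Lemma 1 gives
$$\lambda_0<\lambda':=\kappa'm(B')+\kappa[1-m(B')]<\kappa .$$
Lump $\Omega$ into four states. State 1 is $B'\setminus B$, states 2 and 3 are two nonempty parts of $B$, and state 4 is $\Omega\setminus B'$. The positive eigenvalues of $I-q$ are now $\lambda_0,\lambda',\kappa$. The first has eigenvector $\phi^0=1_3/m_3-1_2/m_2$.

Take $f=(2,1,0,0)$ and $A=\{1\}$. For small $\theta$, the smallest positive eigenvalue $\lambda$ of $L$ is simple. As $\theta\to0$, it tends to $\lambda_0$, with an eigenvector $\phi\to\phi^0$. Thus
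$$\langle h,\phi\rangle=\langle h-1,\phi\rangle=\theta+o(\theta)>0.$$
By (7) and $\langle1,\phi\rangle=0$, the eigenvalue equations at states 4 and 1 are
$$(\kappa-\lambda)\phi_4=\kappa\langle h,\phi\rangle,$$
$$\big(h_1[\kappa'\mu(B')+\kappa\mu_4]-\lambda\big)\phi_1=h_1(\kappa-\kappa')\mu_4\phi_4 .$$
The factors on the left tend to $\kappa-\lambda_0>0$ and $\lambda'-\lambda_0>0$. So $\phi_4>0$, and then $\phi_1>0$. It follows that $\langle1_D,\phi\rangle=-\mu_1\phi_1<0$, and the leading coefficient is negative. This contradicts (P).

*Step 3: $\kappa\le1$.* In the reduced form, lump one class against all the others. For this two-state chain, $\Delta(t)=\Delta(0)(1-\lambda)^t$, where $\lambda\to\kappa$ as $\theta\to0$. If $\kappa>1$ and $\theta$ is small, there is overshoot at every odd time, contrary to (a).

***Lazy proposals.*** If $q$ is lazy, all eigenvalues of $I-q$ and $L$ lie in $[0,1]$. Then $\kappa\le1$ is automatic in the reduced form, so (P) implies (c). If (c) fails, some leading coefficient is therefore negative. Its eigenvalue is below 1, since $\Delta(0)>0$. By (9), $\Delta(t)$ is eventually strictly increasing, so $I^+(\theta,t)$ is eventually strictly decreasing. ∎

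**Proof of Proposition 2.** By continuity, assume that the values of $h$ are distinct. Let $B$ be the restricted class, possibly empty, so that $L=\kappa(L_\Omega-\delta L_B)$ with $0\le\delta\le1$. Write $\Lambda=\Lambda_\Omega$ and $e=\Lambda-\delta\Lambda_B$. Both are at most 1.

Define the linear functionals
$$Y_{y,\sigma}(u)=\sum_{x\in B\setminus D_\sigma}m_x(u_y-u_x),\qquad y\in\Omega,\ \sigma<h_y,$$
$$Z_{x,\sigma}(u)=\sum_{y\in D_\sigma}\mu_y(u_y-u_x),\qquad x\notin B,\ \sigma\ge h_x .$$
Write $Y_y$ for $Y_{y,\sigma}$ with $\sigma$ just below $h_y$. Let $\mathcal C$ be the cone on which all $Y_y$ and all $Z_{x,\sigma}$ are nonnegative. It contains $h$, and we show that $\Pi$ preserves it.

For $u\in\mathcal C$, the conditions $Y_y\ge0$, $y\in B$, say that the $m$-average of $u$ over $B\setminus D_\sigma$ is non-decreasing in $\sigma$. Hence every $Y_{y,\sigma}$ is nonnegative on $\mathcal C$. So are
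$$\Phi_\sigma=\sum_{y\in D_\sigma}c_y\mu_yY_{y,\sigma},\qquad\Psi_\sigma=\sum_{y\in D_\sigma\cap B}\mu_yY_{y,\sigma},$$
where $c_y=1-\delta1_B(y)$. Note that $\Psi_\sigma(u)=\langle1_{D_\sigma},L_Bu\rangle$.

Let $L'=L/\kappa$. For $x\in B$,
$$(L'u)_x=\int_0^{h_x}\sum_{z\in D_\sigma}c_z\mu_z(u_x-u_z)\,d\sigma .$$
Thus, for $x,y\in B$ with $h_x<h_y$,
$$(L'u)_y-(L'u)_x=e(h_y)(u_y-u_x)-\int_{h_x}^{h_y}\sum_{z\in D_\sigma}c_z\mu_z(u_z-u_x)\,d\sigma .$$
Multiplying by $m_x$ and summing gives, with the right-hand side evaluated at $u$,
$$Y_y(L'u)=e(h_y)Y_y-\int_0^{h_y}\Phi_\sigma\,d\sigma,\qquad y\in B.\tag{15}$$

For $y\notin B$, the same calculation gives
$$Y_y(L_\Omega u)=\Lambda(h_y)Y_y-\int_0^{h_y}(\Phi_\sigma+\delta\Psi_\sigma)\,d\sigma .$$
Since $\Psi$ is the tail of $L_Bu$, we also have
$$Y_y(L_Bu)=-\sum_{x\in B:\,h_x<h_y}\mu_xh_x(L_Bu)_x=h_y\Psi_{h_y}-\int_0^{h_y}\Psi_\sigma\,d\sigma .$$
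The integrals of $\Psi$ cancel, leaving
$$Y_y(L'u)=\Lambda(h_y)Y_y-\int_0^{h_y}\Phi_\sigma\,d\sigma-\delta h_y\Psi_{h_y},\qquad y\notin B.\tag{16}$$

Finally, sum the integral representation of $L_\Omega u$ over $D_\sigma$ with weights $\mu$. Levels above $\sigma$ contribute zero by antisymmetry, and we obtain
$$Z_{x,\sigma}(L'u)=\Lambda(\sigma)Z_{x,\sigma}-\mu(D_\sigma)\int_{h_x}^\sigma Z_{x,\rho}\,d\rho-\delta\Psi_\sigma.\tag{17}$$

Since $\kappa e\le\kappa\Lambda\le1$, equations (15)–(17) show that $\Pi=I-\kappa L'$ preserves $\mathcal C$. Evaluating at $u=\Pi^th\in\mathcal C$ gives
$$\Delta(t)-\Delta(t+1)=\langle1_D,Lu\rangle=\kappa\Big[\Phi_\tau+\sum_{x\in A\setminus B}m_xZ_{x,\tau}\Big]\ge0.\qquad∎$$

**Proof of Proposition 3.** For the Moran type rule, $\min(h_x,h_y)$ in (7) is replaced by $C\sqrt{h_xh_y}$. Clearly (b) implies (a).

***(a) implies (c).*** For $x\ne z$, take $f=1_x-\varepsilon1_z$ and $D=\{z\}$. As $\theta\to0$, we have $\Pi\to q$ and
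$$\Delta(t)/\theta\to m_z[E_{P_0}f-(q^tf)(z)].$$
Letting $\varepsilon\to0$ gives $m_x-q^t(z,x)\ge0$ for all $t$. The case $t=1$ shows that $c\le1$. The observation on signs, applied to $m_x-q^t(z,x)$, gives $(E1_x)(z)\le0$. So Lemma 1 applies.

We show by induction on $|\Omega|$ that $c$ is constant. This is clear if $\mathcal B$ has one cell. Otherwise the lumped proposal has constant $c=\kappa>\lambda_0$. Choose a cell $B$ with $|B|\ge2$. Lump $\Omega\setminus B$ into state 1, and split $B$ into states 2 and 3.

Take $f=(2,1,0)$ and $A=\{1\}$. As $\theta\to0$, the smallest positive eigenvalue $\lambda$ of $L$ is simple and tends to $\lambda_0$, with an eigenvector $\phi\to1_3/m_3-1_2/m_2$. Hence $\langle h,\phi\rangle\sim\theta$ and $\langle\sqrt h,\phi\rangle\sim\theta/2$. The eigenvalue equation at state 1 is
$$\big(C\kappa\sqrt{h_1}\langle\sqrt h,1\rangle-\lambda\big)\phi_1=C\kappa\sqrt{h_1}\langle\sqrt h,\phi\rangle .$$
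The factor on the left tends to $\kappa-\lambda_0>0$, so $\phi_1>0$. As before, the leading coefficient is negative, contrary to (a).

***(c) implies (b).*** Number the states in non-decreasing order of $h$. Let $\omega=\mu\sqrt h$, and let $\bar u$ be the $\omega$-average of $u$. Then
$$(Lu)_x=r_x(u_x-\bar u),\qquad r_x=\kappa\sum_ym_y\,C\sqrt{h_x/h_y}\le1,$$
and $r_x$ is non-decreasing in $x$. Put
$$Y_k(u)=\sum_{x<k}\omega_x(u_k-u_x),\qquad\Phi_j(u)=\sum_{x\le j}\omega_x(\bar u-u_x).$$
If all $Y_k(u)\ge0$, the $\omega$-averages of $u$ over initial segments are non-decreasing, so all $\Phi_j(u)\ge0$. Summation by parts gives
$$Y_k(\Pi u)=(1-r_k)Y_k(u)+\sum_{j<k}(r_{j+1}-r_j)\Phi_j(u).$$
The inequalities $Y_k\ge0$ hold for $h$, and therefore for every $\Pi^th$. Since $\mu_xr_x$ is proportional to $\omega_x$, the increment $P_{\theta,t+1}(A)-P_{\theta t}(A)$ is a positive multiple of $\Phi_{|A|}(\Pi^th)\ge0$. ∎

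**Proof of Proposition 4.** Let $\chi$ attain (4), and let $\Gamma(x,y)=\mu_x\Pi^t(x,y)$, which is symmetric. By (8) and (5),
$$\begin{aligned}P_{\theta t}(A)-P_0(A)&=\sum_{x\in A,\,y\in D}\Gamma(x,y)(h_y-h_x)\\&\le\frac12\sum_{x,y}\Gamma(x,y)(\chi_y-\chi_x)^2\\&=V-\langle\chi,\Pi^t\chi\rangle\le V.\end{aligned}\tag{18}$$
The last inequality holds because a lazy reversible kernel is positive semidefinite. This proves (6).

For sharpness, the Karush-Kuhn-Tucker conditions for (4) give multipliers $\nu_{xy}\ge0$, supported on pairs with equality in (5), such that
$$\mu_x\chi_x=-\sum_{y\in D}\nu_{xy}\quad(x\in A),\qquad\mu_y\chi_y=\sum_{x\in A}\nu_{xy}\quad(y\in D).$$
For each $\nu_{xy}>0$, form a pair consisting of a copy of $x$ with $\mu$-mass $\nu_{xy}/|\chi_x|$ and a copy of $y$ with $\mu$-mass $\nu_{xy}/\chi_y$. Copies inherit their values of $f$ and $\chi$. Keep the states with $\chi=0$ as singletons. This splitting preserves the distribution of $f(X_0)$, and $\chi$ has $\mu$-mean zero on every pair.

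Let $q$ lazily resample from $P_0$ within the current pair, and stay put at singletons. The first inequality in (18) is then an equality, and $\Pi^t\chi\to0$. So $P_{\theta t}(A)\to P_0(A)+V$. Mixing $q$ with a small multiple of a lazy blind proposal makes it irreducible, and changes $P_{\theta t}(A)$ arbitrarily little at any fixed $t$. This proves sharpness.

If $f$ takes two values, direct minimization gives
$$V=\frac{(\max h-\min h)\,\mu(A)\mu(D)}{\mu(\Omega)}=P_\theta(A)-P_0(A).$$
Conversely, let $t\to\infty$ in (18) for an irreducible lazy proposal, so that $\Gamma(x,y)\to\mu_x\mu_y/\mu(\Omega)>0$. Equality then requires that $\chi$ is constant on $A$ and on $D$, and that every constraint in (5) is tight. This forces $f$ to take only two values. ∎

## References

1. Metropolis, N.; Rosenbluth, A.W.; Rosenbluth, M.N.; Teller, A.H.; Teller, E. Equation of state calculations by fast computing machines. *J. Chem. Phys.* **1953**, *21*, 1087–1092.
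2. Kirkpatrick, S.; Gelatt, C.D.; Vecchi, M.P. Optimization by simulated annealing. *Science* **1983**, *220*, 671–680.
3. Wolpert, D.H.; Macready, W.G. No free lunch theorems for optimization. *IEEE Trans. Evol. Comput.* **1997**, *1*, 67–82.
4. Dembski, W.A.; Marks, R.J., II. Conservation of information in search: measuring the cost of success. *IEEE Trans. Syst. Man Cybern. A* **2009**, *39*, 1051–1061.
5. Díaz-Pachón, D.A.; Hössjer, O. Assessing, testing and estimating the amount of fine-tuning by means of active information. arXiv:2208.13828, 2022.
6. Daley, D.J. Stochastically monotone Markov chains. *Z. Wahrsch. Verw. Gebiete* **1968**, *10*, 305–317.
7. Fill, J.A.; Kahn, J. Comparison inequalities and fastest-mixing Markov chains. *Ann. Appl. Probab.* **2013**, *23*, 1778–1816.
8. Corcoran, J.N.; Tweedie, R.L. Perfect sampling from independent Metropolis-Hastings chains. *J. Stat. Plan. Inference* **2002**, *104*, 297–314.
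9. Liu, J.S. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.* **1996**, *6*, 113–119.
10. Smith, R.L.; Tierney, L. Exact transition probabilities for the independence Metropolis sampler. Preprint, 1996.
11. Klich, I.; Vucelja, M. Solution of the Metropolis dynamics on a complete graph with application to the Markov chain Mpemba effect. arXiv:1812.11962.
12. Regev, O.; Shinkar, I. A counterexample to monotonicity of relative mass in random walks. arXiv:1506.08631.
13. Kim, S.; Kirkland, S. Fiedler vectors with unbalanced sign patterns. arXiv:2304.05575.
14. Rayo, L.; Segal, I. Optimal information disclosure. *J. Polit. Econ.* **2010**, *118*, 949–987.
15. Berman, A.; Plemmons, R.J. *Nonnegative Matrices in the Mathematical Sciences*; SIAM, 1994.
16. Kato, T. *Perturbation Theory for Linear Operators*, 2nd ed.; Springer, 1976.
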